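# Optimal-rate sensitivity analysis in smooth, stable HMMs at a cost independent of the horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The Infinitesimal Perturbation Analysis (IPA) estimator of Coquelin, Deguest and Munos approximates the gradient of the filter at time $n$ with bias and variance $O(N^{-1})$. It takes $O(nN)$ operations, and the error constants depend on $n$. We consider hidden Markov models of Hölder smoothness $s$, whose state lies in an $m$-dimensional cube or torus and whose simulator uses $p$ uniform numbers per step. We assume that the filter forgets exponentially fast, and that either the simulator contracts or its noise regularizes. For each integer $1\le j<s$, we construct an exactly unbiased estimator of the $j$-th parameter derivative of the filter, applied to a smooth test function. Its variance is $O(N^{-1-2(s-j)/(m+p)})$ and its expected cost is $O(N)$, both uniformly in $n$. No transition density is evaluated, and in the regularizing case the pathwise derivatives may grow exponentially. The exponent is minimax optimal over this class of models. For the derivatives of the log-likelihood, the variance and cost bounds are multiplied by $n+1$.

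## 1 Introduction

Let the state space $X$ be $[0,1]^m$ or the torus $\mathbb T^m$. Let $U=[0,1]^p$ and $D=m+p$. The **state process** starts from a point $X_{-1}=x_*$ and follows $X_t=F_t(\theta,X_{t-1},U_t)$, with independent uniform $U_t\in U$. The **observations** are fixed and enter through potentials $G_t(\theta,x,u)\ge0$. Set
$$Q_t\psi(x)=\int_U G_t(\theta,x,u)\,\psi(F_t(\theta,x,u))\,du,\qquad Q_{t,t'}=Q_{t+1}\cdots Q_{t'} .$$
The **filtering distribution** and the **log-likelihood** are
$$\pi_t(\psi)=\frac{Q_{-1,t}\psi(x_*)}{Q_{-1,t}1(x_*)},\qquad l_n=\sum_{t=0}^n\log c_t,\qquad c_t=\pi_{t-1}(Q_t1).$$
An HMM with observation density $g$ corresponds to $G_0=1$ and $G_t=g(\theta,F_t(\theta,x,u),y_t)$.

We take $\theta\in[-1,1]$ and differentiate at $\theta=0$. This loses nothing, since mixed partial derivatives are linear combinations of directional ones.

For $r=r_0+r_1$ with $r_0$ an integer and $0<r_1\le1$, the norm $\|\cdot\|_r$ of $C^r$ controls the derivatives up to order $r_0$ and the $r_1$-Hölder seminorm of the last ones. We let $\|\cdot\|_0$ be the supremum norm. Fix an integer $j\ge1$ and a real $s>j$, and put $\alpha=s-j$ and $q=\lceil s\rceil-1$. We always assume:

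**(S) Smoothness.** The maps $F_t$, $G_t$ and the test function $f$ have $C^s$ norms at most $M$, jointly in their arguments. For torus-valued maps this refers to local lifts.

An *evaluation* returns $F_t$, $G_t$ or $f$ at one point, with its derivatives up to order $j$. The *cost* counts evaluations, real arithmetic operations (including rounding) and uniform draws.

Our first contribution strengthens Proposition 2 of [CDM09], under (S) and the stability conditions of Section 4.1:

| | [CDM09], $j=1$ | Theorem 1, $1\le j<s$ |
|---|---|---|
| Bias | $O(N^{-1})$ | $0$ |
| Variance | $O(N^{-1})$ | $O(N^{-1-2(s-j)/D})$ |
| Cost | $O(nN)$ | $O(N)$ in expectation |
| Constants | depend on $n$ | independent of $n$ |

For a fixed horizon, (S) and positive potentials suffice. Our second contribution is a matching lower bound (Theorem 2). We assume more regularity than [CDM09], and the lower bound shows that the gain in rate requires it.

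## 2 Links with other works

Estimators that follow particle genealogies deteriorate with $n$ [PDS11]. Del Moral, Doucet and Singh [DDS15] obtained a time-uniform variance of order $N^{-1}$ for the filter derivative, with $O(N^2)$ operations per step. Olsson and Westerborn Alenlöv [OW20] reduced this to $O(N)$ per step, with a time-uniform asymptotic variance. Both estimators are biased and evaluate the transition density, and both analyses use strong mixing. Unbiased estimators are known for smoothing expectations [MDDJ19] and for derivatives of stationary means without observations [WR26]. They converge at the Monte Carlo rate. The stability of the exact higher derivatives is studied in [TD20].

Faster rates are known for the filter itself at a fixed horizon. Sequential quasi-Monte Carlo has mean square error $o(N^{-1})$ [GC15], and a variant reaches $O(N^{-1-4/(m(m+4))})$ for $m\ge2$ [LWDL22]. For Fredholm equations with smooth kernels, Heinrich and Mathé [HM93] found the optimal randomized rate by combining deterministic approximation with sampling. Our propagation step uses their idea.

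We also borrow the following tools:

- fixed-lag truncation [OCDM08], which [CDM09] suggests for IPA;
- randomized removal of bias [RG15];
- the lower bound method of [Bak59];
- bounded distortion and Lasota–Yorke inequalities [Bal00];
- the smallness of a smoothing operator on interpolation residuals, which underlies two-grid methods [Atk97].

To our knowledge, the optimal rate for filter derivatives and its attainment uniformly in $n$ are new. So is the system of generations in Algorithm 2, which keeps pathwise derivatives bounded when the simulator is expanding.

## 3 Sequential Monte Carlo on Taylor expansions

Below, $C$ and $c$ denote positive constants depending only on $m,p,s,j$ and on the constants in the assumptions. They never depend on $n$ or on the sample sizes.

Multiplying $G_t$ by a positive constant changes neither our targets nor our estimators. In the analysis we therefore divide $G_t$ by $c_t(0)$, which condition (F) below bounds away from zero. We write $L_t$ and $L_{t,t'}$ for the normalized operators at $\theta=0$.

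### 3.1 Particles

Let $\mathbb A=\mathbb R[\theta]/(\theta^{j+1})$. We identify a function of $\theta$ with its Taylor expansion in $\mathbb A$. The resolution is an integer $k$, and $h=1/k$. The norm
$$|a|_h=\sum_{i=0}^j h^i|a_i|$$
is submultiplicative. For random $a$, put $\|a\|_{L^2}=(\mathbb E|a|_h^2)^{1/2}$.

A **particle** has a weight $w\in\mathbb A$ and a position $x=x_0+x_1\theta+\dots+x_j\theta^j$, with $x_0\in X$. It is *$b$-tame* if $|x_1|,\dots,|x_j|\le b$. For $j=1$, these coefficients play the role of the augmented state of [CDM09].

Test functions belong to
$$\mathcal B=\Big\{\varphi=\sum_{i=0}^j\theta^i\varphi_i:\ \|\varphi\|=\max_i\|\varphi_i\|_{s-i}<\infty\Big\}.$$
Taylor's formula defines $\varphi(x)\in\mathbb A$ at a position $x$. A **system** $\xi$ is a finite list of particles $(w^i,x^i)$. We write
$$\xi(\varphi)=\sum_i w^i\varphi(x^i),\qquad \langle\xi,\psi\rangle=\sum_i|w^i|_h\,\psi(x^i_0),\qquad |\xi|=\langle\xi,1\rangle .$$
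For a $b$-tame system, $|\xi(\varphi)|_h\le C_b|\xi|\|\varphi\|$.

By (S), the function $G_t\cdot(\varphi_i\circ F_t)$ is in $C^{s-i}$, and its $a$-th derivative in $\theta$ is in $C^{s-i-a}$. Hence the expansion $\Phi$ of $G_t\cdot(\varphi\circ F_t)$ lies in the analogue of $\mathcal B$ on $X\times U$, with $\|\Phi\|\le C\|\varphi\|$. The chain rule gives, at any position $x$,
$$\Phi(x,u)=G_t(x,u)\,\varphi(F_t(x,u)),\qquad Q_t\varphi(x)=\int\Phi(x,u)\,du .$$
Thus $Q_t=\sum_a\theta^aQ_t^{(a)}$ acts boundedly on $\mathcal B$. Here $Q_t^{(0)}=L_t$, and $Q_t^{(a)}$ maps $C^{s-i}$ to $C^{s-i-a}$ for $i+a\le j$.

### 3.2 One step

Divide $X\times U$ into cubes of side $1/k'$, with $k'\le k$. In each cube, use tensor Lagrange interpolation of degree $q$, with nodes $z_l$ and basis polynomials $\lambda_l$. Define
$$\Pi\Phi(x,u)=\sum_l\lambda_l(x,u)\Phi(z_l),$$
using the cube that contains $(x_0,u)$. For a functional $\zeta$, the composition $\zeta\Pi$ is a system with one particle per node.

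> **Algorithm 1: propagation $\xi\mapsto\xi\widehat Q_t$, with parameters $(k',N')$**
>
> 1. Let $\zeta=\xi\otimes du$. Draw $N'$ independent pairs $(i,u)$, where $i$ has probability $|w^i|_h/|\xi|$ and $u$ is uniform and independent of $i$. Let $\hat\zeta$ consist of the particles at $(x^i,u)$ with weights $|\xi|w^i/(N'|w^i|_h)$.
> 2. Compute the correction $\varrho=\zeta\Pi-\hat\zeta\Pi$, with one particle per node.
> 3. Replace every particle $(w,(x,u))$ of $\hat\zeta$ and of $\varrho$ by $(wG_t(x,u),F_t(x,u))$.
>
> If $|\xi|=0$, return the empty system.

The interpolation is a tensor product, so $\zeta\Pi$ is obtained by integrating fixed polynomials in $u$. With alias sampling, the cost is $O(\#\xi+N'+k'^D)$.

**Lemma 1.** *Let $\xi$ be $b$-tame, and allow $C$ to depend on $b$. For $\varphi\in\mathcal B$ and bounded $\psi\ge0$:*

1. $\|\xi\widehat Q_t(\varphi)-\xi(Q_t\varphi)\|_{L^2}\le C|\xi|\,\|\varphi\|\,k'^{-s}N'^{-1/2}$.
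2. $|\xi\widehat Q_t|\le C|\xi|$ *surely.*
3. $\langle\xi\widehat Q_t,\psi\rangle\le\langle\xi,L_t\psi\rangle+e$, *where* $\|e\|_{L^2}\le C\big(h+\sqrt{k'^D/N'}\big)|\xi|\,\|\psi\|_0$.

*Proof.* Since $|x-x_0|_h\le Ch\le C/k'$, we have $|\lambda_l(x,u)|_h\le C$.

In a given cube, subtract from $\Phi_i$ its Taylor polynomial of degree $q-i$, which $\Pi$ reproduces. A derivative of order $a\le j-i$ of the remainder is at most $C\|\varphi\|k'^{-(s-i-a)}$. In the norm $|\cdot|_h$ it is multiplied by at most $Ch^{i+a}$. Consequently,
$$|(\Phi-\Pi\Phi)(x,u)|_h\le C\|\varphi\|k'^{-s}.$$
The error in (1) equals $(\hat\zeta-\zeta)(\Phi-\Pi\Phi)$. This is an average of $N'$ independent centered terms, each bounded by $C|\xi|\|\varphi\|k'^{-s}$. Claim (1) follows.

We have $|\hat\zeta|=|\xi|$ and $|\varrho|\le C|\xi|$, which gives (2).

Each draw affects a bounded number of nodes. The second moments of the weights of $\varrho$ therefore sum to at most $C|\xi|^2/N'$. By Cauchy–Schwarz over the nodes, $\mathbb E|\varrho|^2\le C|\xi|^2k'^D/N'$. Also $|G_t(x,u)|_h\le G_t(0,x_0,u)+Ch$. So, apart from errors allowed in (3), $\langle\xi\widehat Q_t,\psi\rangle$ is bounded by an empirical average with mean $\langle\xi,L_t\psi\rangle$. Its standard deviation is at most $C|\xi|\|\psi\|_0/\sqrt{N'}$. ∎

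## 4 Infinitesimal Perturbation Analysis at the optimal rate

### 4.1 Sensitivity of the filtering distribution

Write $\pi_t=\sum_a\theta^a\pi_t^{(a)}$ and $\bar\alpha=\min(1,\alpha)$, and fix $\rho\in(0,1)$. The following conditions concern only $\theta=0$. They are required for times $-1\le t\le t'\le n$.

**(F) Forgetting.** We have $c_t(0)\ge1/M$ for $t\ge0$, $L_{t,t'}1\le M$, $L_{t,t'}1(x_*)\ge1/M$, and
$$\|L_{t,t'}(\psi-\pi^{(0)}_{t'}\psi)\|_0\le M\rho^{t'-t}\|\psi\|_{\bar\alpha}.$$

We also need one of two alternatives.

**(C) Contraction.** For every noise sequence, the map $X_t\mapsto X_{t'}$ is $M\rho^{t'-t}$-Lipschitz.

**(R) Regularization.** For some $\ell\ge1$ and $0<\varepsilon\le\bar\alpha$,
$$\|L_{t,t+\ell}\psi\|_r\le M\|\psi\|_{r-\varepsilon}\qquad\text{for } r=s-j,\dots,s.$$

Condition (C) allows singular transition kernels. Condition (R) allows expanding simulators. Section 5 derives (F) from explicit conditions on the model.

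**Proposition 1.** *Assume (S), (F), and either (C) or (R). There is $\lambda<1$, independent of $n$, such that for $\varphi\in\mathcal B$,*
$$\|Q_{t,t'}\varphi\|\le C(1+t'-t)^j\|\varphi\|,\qquad \|\pi_t\varphi\|\le C\|\varphi\|,\qquad \|Q_{t,t'}(\varphi-\pi_{t'}\varphi)\|\le C\lambda^{t'-t}\|\varphi\|.$$

*Proof. Order zero.* Let $r=r_0+r_1\in\{s-j,\dots,s\}$. We claim that, for some fixed $\ell'$,
$$\|L_{t,t+\ell'}\psi\|_r\le\tfrac12\|\psi\|_r+C\|\psi\|_0. \tag{1}$$
Under (R), this follows by interpolation between Hölder norms.

Under (C), write $L_{t,t+\ell'}\psi(x)=\int W(x,u)\psi(Y(x,u))\,du$, where $\int W\,du\le M$ by (F). Differentiate $r_0$ times and take increments in $x$. The increment of the top derivative of $\psi$ contributes at most $C(M\rho^{\ell'})^r\|\psi\|_r$, with $C$ independent of $\ell'$. All other terms are bounded by $C_{\ell'}$ times the supremum of the derivatives of $\psi$ of order at most $r_0$. Choosing $\ell'$ large and then interpolating gives (1).

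Iterating (1) and using (F), we obtain
$$\|L_{t,t'}\psi\|_r\le C\|\psi\|_r,\qquad \|L_{t,t'}(\psi-\pi_{t'}^{(0)}\psi)\|_r\le C\lambda^{t'-t}\|\psi\|_r. \tag{2}$$
Each term in the expansion of $Q_{t,t'}$ has at most $j$ factors other than the $L$'s. This proves the first bound.

*Second bound.* We show by induction on $a$ that $|\pi_{t'}^{(a)}\psi|\le C\|\psi\|_{s-b}$ whenever $a+b\le j$. The case $a=0$ is clear.

Let $\psi_t=L_{t,t'}(\psi-\pi_{t'}^{(0)}\psi)$, so that $\pi^{(0)}_t\psi_t=0$. The coefficient of $\theta^a$ in the identity $c_t\pi_t(\psi_t)=\pi_{t-1}(Q_t\psi_t)$ gives
$$\pi_t^{(a)}\psi_t-\pi_{t-1}^{(a)}\psi_{t-1}=\sum_{e=1}^a\pi_{t-1}^{(a-e)}(Q_t^{(e)}\psi_t)-\sum_{e=1}^{a-1}c_{t,e}\,\pi_t^{(a-e)}\psi_t .$$
For $e<a$, the coefficient $c_{t,e}$ of $c_t=\pi_{t-1}(Q_t1)$ is bounded by the induction hypothesis. By (2), the right side is then $O(\lambda^{t'-t}\|\psi\|_{s-b})$. Sum over $t$, using $\pi_{-1}^{(a)}=0$ and $\pi_{t'}^{(a)}1=0$.

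*Third bound.* Take $\|\varphi\|\le1$ and put $\varphi_t=Q_{t,t'}(\varphi-\pi_{t'}\varphi)$. Then $\pi_t(\varphi_t)=0$ in $\mathbb A$. Suppose that the components $\varphi_{t,b}$ with $b<i$ are $O(\lambda^{t'-t})$ in their norms. Then so is
$$\mu_t=\pi_t^{(0)}\varphi_{t,i}=-\sum_{b<i}\pi_t^{(i-b)}\varphi_{t,b}.$$
The centered functions $\chi_t=\varphi_{t,i}-\mu_t$ satisfy $\chi_{t-1}=L_t\chi_t+e_{t-1}$, where
$$e_{t-1}=\sum_{a=1}^iQ_t^{(a)}\varphi_{t,i-a}+\mu_tL_t1-\mu_{t-1}.$$
This function is $O(\lambda^{t'-t})$ in $C^{s-i}$. It is centered under $\pi^{(0)}_{t-1}$, because $\chi_{t-1}$ and $L_t\chi_t$ are. By (2), $\|\chi_t\|_{s-i}\le C(1+t'-t)\lambda^{t'-t}$. Enlarging $\lambda$ completes the induction on $i$. ∎

We now build the estimator. Forgetting lets us spend less on older observations. Set
$$\Lambda=2+\lfloor(\log k)^2\rfloor,\qquad t_0=\max(0,n-\Lambda+1),\qquad a_t=n-t+1,$$
$$k_t=\lceil k/a_t^3\rceil,\qquad N_t=\lceil k^D/a_t^2\rceil .$$

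Under (R), positions need not remain tame. We therefore move most of the system periodically to a fixed coarse grid, which turns derivatives of positions into derivatives of weights. The residual is followed for a bounded number of further periods and then discarded.

To define this operation, put
$$\omega=\frac1{2(s+m)},\qquad H=\frac1{3+\lceil k^\omega\rceil},\qquad K=j+\Big\lceil\frac{s+D/2}{\omega\varepsilon}\Big\rceil .$$
Divide $X$ into cubes $A$ of side $H$. Take a smooth partition of unity $(\chi_A)$, where $\chi_A$ is supported within distance $H$ of $A$ and its derivatives of order $a$ are $O(H^{-a})$. Let $I_A\psi$ be the tensor interpolation polynomial of degree $q$ on $A$, and set
$$P\psi=\sum_A\chi_AI_A\psi=\sum_y\psi(y)\,b_y,\qquad R=I-P .$$
There are $O(H^{-m})$ nodes $y$. The functions $b_y$ have supports of bounded overlap, and their derivatives of order $a$ are $O(H^{-a})$. We have the usual estimate
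$$\|R\psi\|_{r'}\le CH^{r-r'}\|\psi\|_r\qquad(0\le r'\le r\le s). \tag{3}$$
To see this, subtract a Taylor polynomial on a ball of radius $CH$, where $P$ reproduces it. For increments over distances larger than $H$, use the resulting supremum bounds.

Both operators act on $\mathcal B$ componentwise. The system $\xi P$ has weight $\xi(b_y)$ at each node $y$. The system $\xi R$ consists of $\xi$ and the negative of $\xi P$. If $\xi$ is tame and $h\le H$, then $|\xi P|+|\xi R|\le C|\xi|$.

> **Algorithm 2: estimation of $\partial_\theta^j\pi_n(f)$ at resolution $k$**
>
> Start at time $t_0-1$ with $\xi^0=\{(1,x_*)\}$. Under (R), also keep systems $\xi^1,\dots,\xi^K$, called *generations*, which are initially empty.
>
> For $t=t_0,\dots,n$:
>
> - **Propagation.** Apply Algorithm 1 with parameters $(k_t,N_t)$ to each generation.
> - **Splitting**, only under (R) and only when $n-t$ is a positive multiple of $\ell$. Simultaneously set
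> $$\xi^0\leftarrow\Big(\sum_g\xi^g\Big)P,\qquad \xi^{g+1}\leftarrow\xi^gR\quad(0\le g<K).$$
> The old $\xi^KR$ is discarded.
> - Call $\xi_t$ the union of the generations.
>
> Return $J_k$, defined as $j!$ times the coefficient of $\theta^j$ in $\xi_n(f)/\xi_n(1)$, clipped to $[-\sqrt k,\sqrt k]$. Return $0$ if the ratio is undefined.

Since $\sum_t(N_t+k_t^D+H^{-m})\le Ck^D$, the cost is at most $Ck^D$.

**Proposition 2.** *Under the assumptions of Proposition 1, for all $k\ge1$,*
$$\mathbb E\big(J_k-\partial_\theta^j\pi_n(f)\big)^2\le Ck^{-D-2\alpha}.$$

*Proof.* The target is bounded by Proposition 1, and $|J_k|\le\sqrt k$. We may therefore assume that $k$ exceeds any given constant. Put $\delta=h^{s+D/2}$.

*Step 1: tameness.* Every position is obtained by applying successive maps $F_t$ to a point that does not depend on $\theta$. Under (R), at most $(K+1)\ell$ maps are applied, so its coefficients are bounded.

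Under (C), one step multiplies $x_i$ by $\partial_xF_t$ and adds a polynomial in $x_1,\dots,x_{i-1}$ with bounded coefficients. Products of these Jacobians decay geometrically. Induction on $i$ gives a uniform bound.

*Step 2: local errors.* Let $\tau_t=\max_{r\le t}(\mathbb E|\xi_r|^2)^{1/2}$ and $E_t(\varphi)=\xi_t(\varphi)-\xi_{t-1}(Q_t\varphi)$. We claim that, for deterministic $\varphi$,
$$\|E_t(\varphi)\|_{L^2}\le C\tau_{t-1}\,a_t^{3s+1}\,\delta\,\|\varphi\|. \tag{4}$$
The propagation errors satisfy (4) by Lemma 1(1). Splitting changes the total functional only through the discarded system, which we now bound.

That system was generation zero, either at the start or just after an earlier splitting. It then went through $K+1$ blocks of propagation, each followed by $R$. The last $K$ blocks have length $\ell$, and the first has length at most $\ell$.

Replace its propagation steps, one at a time, by the exact operators. There are at most $(K+1)\ell$ replacements, at times $r\le t$ with $a_r\le Ca_t$. By (3), each error is tested against a deterministic function of norm at most $C\|\varphi\|$. These errors satisfy (4).

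What remains is the original generation zero, applied to a function of the form
$$Q_{B_0}R\,Q_{B_1}R\cdots Q_{B_K}R\,\varphi,$$
where $Q_B$ is the product of the operators over the block $B$. Each $Q_BR$ is bounded and triangular with respect to the $j+1$ components of $\mathcal B$. For a block of length $\ell$, its diagonal entries are $L_BR$, which have norm at most $CH^\varepsilon$ by (R) and (3). A term of the product contains at most $j$ off-diagonal entries. The function therefore has norm at most
$$CH^{\varepsilon(K-j)}\|\varphi\|\le C\delta\|\varphi\|.$$
This proves (4).

Writing $\gamma_t(\varphi)=Q_{t_0-1,t}\varphi(x_*)$, we also have the telescoping identity
$$\xi_t(\varphi)=\gamma_t(\varphi)+\sum_{r=t_0}^tE_r(Q_{r,t}\varphi). \tag{5}$$

*Step 3: $\tau_n\le C$.* Under (C), note that $k_r^D/N_r\le Ca_r^{2-3D}\le Ca_r^{-4}$. Apply Lemma 1(3) at time $r$ with $\psi=L_{r,t}1\le M$, and sum over $r$. This gives
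$$\tau_t\le M+C\sum_{r=t_0}^t(h+a_r^{-2})\,\tau_{r-1}.$$
The coefficients have a bounded sum, so the discrete Gronwall inequality applies.

Under (R), each generation descends from an earlier or current generation zero through a bounded number of operations. Each operation multiplies its mass by at most $C$. It is thus enough to bound the mass of generation zero just after a splitting. This mass is $\sum_y|\xi_t^-(b_y)|_h$, where $\xi_t^-$ is the total system before that splitting.

Positivity and (F) control the constant coefficient of $\gamma_t$, and Proposition 1 controls the others. Since $H^{-s-m}\le C\sqrt k$,
$$\sum_y|\gamma_t(b_y)|_h\le M\Big\|\sum_y|b_y|\Big\|_0+Ch\Lambda^jH^{-s-m}\le C .$$
Identity (5) holds for $\xi_t^-$ if its last error term is replaced by the propagation error alone. By (4),
$$\sum_y\|\xi_t^-(b_y)-\gamma_t(b_y)\|_{L^2}\le C\tau_{t-1}\Lambda^{3s+j+2}\,\delta\sqrt k .$$
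The coefficient of $\tau_{t-1}$ tends to zero as $k\to\infty$, uniformly in $n$ and $t$. For large $k$ we obtain $\tau_t\le C+\tau_{t-1}/2$, and hence $\tau_n\le C$.

*Step 4: the ratio.* Let $t\in\{n-1,n\}$. The term $\gamma_t(\varphi-\pi_t\varphi)$ vanishes if $t_0=0$. Otherwise it is $O(\lambda^{\Lambda}\|\varphi\|)$, and $\lambda^\Lambda\le C\delta$. Since $\sum_aa^{3s+1}\lambda^a<\infty$, Proposition 1, (4) and (5) give
$$\|\xi_t(\varphi-\pi_t\varphi)\|_{L^2}\le C\delta\|\varphi\|. \tag{6}$$

The constant coefficient $\gamma$ of $\gamma_t(1)$ is at least $1/M$, and $|\gamma_t(1)-\gamma|_h\le Ch\Lambda^j$. By (4), (5) and Chebyshev's inequality, the event
$$\Omega_t=\{|\xi_t(1)-\gamma|_h\le\gamma/2\}$$
fails with probability at most $C\Lambda^C\delta^2$. On $\Omega_t$, a geometric series gives $|1/\xi_t(1)|_h\le2M$. Finally,
$$\frac{\xi_n(f)}{\xi_n(1)}-\pi_n(f)=\frac{\xi_n(f-\pi_nf)}{\xi_n(1)} .$$
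Extracting the coefficient of $\theta^j$ costs a factor $k^j$, and clipping does not increase the error. The mean square error is therefore at most
$$Ck^{2j}\delta^2+Ck\Lambda^C\delta^2\le Ck^{2j}\delta^2=Ck^{-D-2\alpha}. \qquad ∎$$

This error decays faster than the reciprocal of the cost. Independent runs are therefore enough to remove the bias by the method of [RG15].

Let $k=\lceil N^{1/D}\rceil$. Draw an integer $V\ge0$ with $\mathbb P(V=v)=p_v=2^{-v(D+\alpha)}$ for $v\ge1$, and put the remaining mass at $0$. With independent runs of Algorithm 2, set
$$\widehat I_n^N=J_k+\mathbf 1_{\{V\ge1\}}\,\frac{J_{2^Vk}-J_{2^{V-1}k}}{p_V}. \tag{7}$$

**Theorem 1.** *Let $1\le j<s$. Assume (S), (F), and either (C) or (R). For all $N\ge1$,*
$$\mathbb E\widehat I_n^N=\partial_\theta^j\pi_n(f),\qquad \operatorname{Var}\widehat I_n^N\le CN^{-1-2(s-j)/(m+p)},\qquad \mathbb E[\mathrm{cost}]\le CN,$$
*where $C$ does not depend on $n$. Moreover, $\widehat I_n^N\to\partial_\theta^j\pi_n(f)$ almost surely as $N\to\infty$.*

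*Proof.* By Proposition 2, the correction in (7) has second moment at most
$$C\sum_{v\ge1}\frac{(2^vk)^{-D-2\alpha}}{p_v}=Ck^{-D-2\alpha}\sum_{v\ge1}2^{-v\alpha}.$$
Its expected cost is at most $C\sum_vp_v(2^vk)^D=Ck^D\sum_v2^{-v\alpha}$. The expectations telescope to $\lim_v\mathbb EJ_{2^vk}$, which is the target. The variances are summable in $N$, so the Borel–Cantelli lemma gives almost sure convergence. ∎

**Remark 1.** The algorithm needs $s$ and, under (R), $\ell$ and $\varepsilon$. It does not need $M$ or $\rho$. The estimator $J_k$ alone attains the same mean square error rate with a deterministic cost bound. The procedure is run afresh for each $n$, so estimates for all times up to $n$ cost $O((n+1)N)$ on average.

### 4.2 Derivatives of the log-likelihood

**Corollary 1.** *Under the assumptions of Theorem 1, there is an unbiased estimator of $\partial_\theta^jl_n$ with variance at most $C(n+1)N^{-1-2(s-j)/(m+p)}$ and expected cost at most $C(n+1)N$.*

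*Proof.* In Algorithm 2, put $\hat c=\xi_n(1)/\xi_{n-1}(1)$. Then
$$\hat c-c_n=\frac{E_n(1)+\xi_{n-1}(Q_n1-\pi_{n-1}Q_n1)}{\xi_{n-1}(1)} .$$
By (4) and (6), its $L^2$ norm on $\Omega_{n-1}$ is at most $C\delta$. With our normalization, $|c_n-1|_h\le Ch$. So $|\hat c-1|_h\le1/2$ on $\Omega_{n-1}$, except with probability $C\delta^2$.

The logarithm is Lipschitz for $|\cdot|_h$ on this ball. Return $j!$ times the coefficient of $\theta^j$ in $\log\hat c$, clipped as before, or zero if it is undefined. Step 4 gives mean square error $Ck^{-D-2\alpha}$ for $\partial_\theta^j\log c_n$, and (7) removes the bias. Sum independent estimators over the times $0,\dots,n$. ∎

### 4.3 A matching lower bound

**Theorem 2.** *Let $1\le j<s$, $n\ge m$, $\rho=1/2$ and $\ell=m$. Let $M$ be large enough, depending only on $m,p,s,j$. Consider the models that satisfy all of (S), (F), (C) and (R). Any randomized adaptive algorithm that uses at most $N\ge1$ evaluations on average on each of these models has, on one of them, mean square error at least $cN^{-1-2(s-j)/(m+p)}$ for $\partial_\theta^j\pi_n(f)$.*

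*Proof.* Take $G_t=1$. Let $f$ be a smooth function of the first coordinate $x^{(1)}$, equal to $x^{(1)}$ on $[1/4,3/4]$.

Divide $[1/4,3/4]^D$ into $B=\lceil(4N)^{1/D}\rceil^D$ cubes of side $\eta$, with corners $z_i$. Fix $\psi\in C_c^\infty((0,1)^D)$ with $\int\psi=1$, and a smooth compactly supported $\chi$ equal to $1$ near $0$. For signs $\sigma_i$ and $z=(x,u)$, put
$$b(\theta,z)=c_*\eta^{s-j}\theta^j\chi(\theta/\eta)\sum_i\sigma_i\,\psi\Big(\frac{z-z_i}\eta\Big),$$
$$F_t(\theta,x,u)=\big(u^{(1)}+b(\theta,z),\,x^{(1)},\dots,x^{(m-1)}\big).$$
By scaling and disjointness of the supports, $\|b\|_s\le Cc_*$. For a small constant $c_*$, the map $F_t$ takes values in $X$ and (S) holds.

At $\theta=0$, the state after $m$ steps is uniform and does not depend on the starting point. Hence (F), (C) and (R) hold. Also $X_{n-1}$ is uniform at $\theta=0$, so
$$\partial_\theta^j\pi_n(f)=j!\,c_*\,\eta^{s-j+D}\sum_i\sigma_i .$$

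Draw the signs independently and uniformly. An evaluation depends on at most one sign, and we may reveal that sign to the algorithm. By Markov's inequality, at most $B/2$ signs are revealed with probability at least $1/2$. Given everything the algorithm has seen, the other signs remain independent and uniform. The average mean square error is therefore at least $cB\eta^{2(s-j)+2D}$, which is of the stated order. ∎

The same construction with $s=j$ gives the lower bound $c/N$. A bound on the first $j$ derivatives alone thus permits no uniform improvement of the Monte Carlo rate.

## 5 Examples

### 5.1 Conditions for forgetting

Part (b) below is classical [Del04]. Part (c) uses local minorization, as in [KV08].

**Proposition 3.** *Under (S), each of the following conditions at $\theta=0$ implies (F), with constants independent of $n$.*

(a) *$G_t\ge1/M$, and (C) holds.*

(b) *$G_t\ge1/M$, and for some fixed $\ell'$ the $\ell'$-step transition kernels satisfy $\mathsf K_{t,t+\ell'}(x,\cdot)\le M\,\mathsf K_{t,t+\ell'}(x',\cdot)$ for all $x,x'$.*

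(c) *$X=U=[0,1]^m$, $x_*$ is the center, and $F_t(\theta,x,u)=u$. For every $0<\beta\le1/2$, $G_t\ge\kappa(\beta)>0$ on $X_\beta\times X_\beta$, where $X_\beta$ is the central cube of volume $1-\beta$.*

*Proof.* For (a) and (b), fix $t'$ and let $v_t=L_{t,t'}1$, so that $\pi_t^{(0)}v_t=1$. The Markov operators $S_{t,r}\psi=L_{t,r}(v_r\psi)/v_t$ compose, and
$$L_{t,t'}(\psi-\pi^{(0)}_{t'}\psi)=v_t\big(S_{t,t'}\psi-\pi^{(0)}_t(v_tS_{t,t'}\psi)\big).$$
It suffices to bound $v_t(x)/v_t(x')$ and to show that the oscillation of $S_{t,t'}\psi$ decays geometrically.

(a) For each noise sequence, the logarithm of the product of the potentials is $B$-Lipschitz in the starting point, with $B$ independent of the number of steps. This bounds the ratio. It also shows that the normalized laws of the noise from two points at distance $d$ dominate $e^{-2Bd}$ times each other. Hence
$$|S_{t,r}\psi(x)-S_{t,r}\psi(x')|\le(M\rho^{r-t}d)^{\bar\alpha}[\psi]_{\bar\alpha}+(1-e^{-2Bd})\operatorname{osc}\psi .$$
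Choose $\eta>0$ and $B'$ such that $1-e^{-2Bd}\le\min(1-\eta,B'd^{\bar\alpha})$ on $X$. Consider the seminorm $\operatorname{osc}\psi+\frac{\eta}{2B'}[\psi]_{\bar\alpha}$. The operators $S_{t,r}$ are uniformly bounded for it, and contract it by $1-\eta/2$ once $r-t$ exceeds a constant.

(b) We have $L_{t,t+\ell'}(x,\cdot)\le CL_{t,t+\ell'}(x',\cdot)$. This bounds the ratio and gives a Doeblin condition for $S_{t,t+\ell'}$.

(c) We may take $\kappa\le1\le M$. Put $\kappa_0=\kappa(1/2)$ and $\beta_0=\kappa_0/(4M)$. Consider a recursion $v_r=\int g_r(\cdot,u)v_{r-1}(u)\,du$, whose kernels and initial function obey the upper and lower bounds assumed for $G_t$. Let $I_r=\int_{X_{\beta_0}}v_r$. Then $\|v_0\|_0\le CI_0$, and
$$\|v_r\|_0\le MI_{r-1}+\tfrac{\kappa_0}4\|v_{r-1}\|_0,\qquad I_{r+a}\ge c(\kappa_0/2)^aI_r .$$
The second inequality keeps only the paths that stay in $X_{1/2}$. Iteration gives $\|v_r\|_0\le CI_{r-1}$. Therefore $v_r\ge c\kappa(\beta)\|v_r\|_0$ on $X_\beta$ for $\beta\le\beta_0$.

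Apply this to $L_{t,t'}1$ and, with transposed kernels, to the density of $\pi_t^{(0)}$. Since $\pi_t^{(0)}1=\pi_t^{(0)}L_{t,t'}1=1$, the first three bounds of (F) follow. Moreover, the density is at most a constant $C_1$, and at least $c\kappa(\beta)$ on $X_\beta$.

Now put $\psi_t=L_{t,t'}(\psi-\pi_{t'}^{(0)}\psi)$, $A_t=\pi_t^{(0)}|\psi_t|$ and $B_t=\|\psi_t\|_0$. Splitting $\int|\psi_t|$ over $X_\beta$ and its complement, with $\beta$ small, gives
$$B_{t-1}\le\tfrac12B_t+C_2A_t .$$
Both parts $\psi_t^\pm$ have $\pi_t^{(0)}$-integral $A_t/2$. So $\int_{X_\beta}\psi_t^\pm\ge A_t/(2C_1)-\beta B_t$. Choose $\beta\le\min(\beta_0,1/(8C_1C_2))$. For some $\eta\in(0,1)$, the lower bound on the kernel then gives
$$A_{t-1}=A_t-2\pi^{(0)}_{t-1}\min(L_t\psi_t^+,L_t\psi_t^-)\le(1-\eta)A_t+\frac{\eta B_t}{4C_2}.$$
Thus $\max(A_t,B_t/(3C_2))$ contracts at each step by the factor $\max(1-\eta/4,5/6)$. ∎

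### 5.2 Models

**Fixed horizon.** Suppose that (S) holds and that the potentials are positive. For fixed $n$, condition (C) and Proposition 3(a) hold with constants depending on $n$. Theorem 1 then applies with no further stability assumption, and its exponent does not depend on $n$.

**Expanding dynamics.** On the circle, let $F_t=T(\theta,x)+\sigma u$ and $G_t=g_t(\theta,F_t)$. Suppose that $0<\sigma\le1$, $|\partial_xT|\ge1$, $g_t\ge1/M$, and that $T$ and $g_t$ have bounded $C^s$ norms.

The function $L_t\psi(x)$ is a multiple of $\int_{T(x)}^{T(x)+\sigma}g_t\psi$, so (R) holds with $\ell=1$ and $\varepsilon=\bar\alpha$. Transition densities are at most $1/\sigma$. An arc of length at least $\sigma$ on which the density is bounded below grows by at least $\sigma/2$ per step, until it covers the circle. So Proposition 3(b) applies, and Theorem 1 holds uniformly in $n$.

Take for instance $T=2x+\theta$, $g_t=1$ and $f=\sin2\pi x$. The estimator of [CDM09] is then $2^{n+1}-1$ times the empirical mean of $f'$. The last transition alone gives it variance at least $c4^n/N$.

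**Autoregressive and stochastic volatility models.** The two test models of [CDM09] have real states $z$ and a Gaussian transition density $\mathsf k_\theta$. Take the parameter in a compact set on which both noise scales are positive. Assume that the observations are bounded and, for stochastic volatility, bounded away from zero.

Put $z=\mathsf T(x)$ and $z'=\mathsf T(u)$, where $\mathsf T(x)=\tan(\pi(x-\frac12))$. Let $w_t(z)=1/\cosh(z/4)$ for $0\le t<n$, and $w_n=1$. Use $F_t=u$ and
$$G_t=w_{t-1}(z)\,\mathsf k_\theta(z,z')\,g(\theta,z',y_t)\,\mathsf T'(u)/w_t(z').$$
For $t=0$, replace the first three factors by the initial density.

The factors $w_t$ telescope, so the final filter and the likelihood are unchanged. The functions $w_{t-1}$ and $g/w_t$ decay exponentially together with all their derivatives. Hence $G_t$ extends smoothly to the closed square, with uniform bounds. Condition (C) and Proposition 3(c) hold.

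Theorem 1 therefore applies to Schwartz test functions for every $s$, uniformly in $n$, and so does Corollary 1. In this representation the transition density is evaluated, as part of $G_t$.

## 6 Conclusions

For smooth HMMs on a cube or torus that forget exponentially, and whose dynamics contract or regularize, filter derivatives can be estimated without bias at the minimax rate. The expected cost does not depend on the horizon. In particular, exponential growth of pathwise derivatives is no obstacle when the noise regularizes.

These results concern rates. The constants may be very large in high dimension or when $s$ is close to $j$, and we report no numerical experiments. Expanding dynamics whose noise does not regularize remain outside the time-uniform theorem.

## References

[Atk97] K. Atkinson. *The Numerical Solution of Integral Equations of the Second Kind*. Cambridge University Press, 1997.

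[Bak59] N. S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation in *J. Complexity* 31, 2015.

[Bal00] V. Baladi. *Positive Transfer Operators and Decay of Correlations*. World Scientific, 2000.

[CDM09] P.-A. Coquelin, R. Deguest and R. Munos. Sensitivity analysis in HMMs with application to likelihood maximization. *NIPS*, 2009.

[DDS15] P. Del Moral, A. Doucet and S. S. Singh. Uniform stability of a particle approximation of the optimal filter derivative. *SIAM J. Control Optim.* 53, 2015.

[Del04] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[GC15] M. Gerber and N. Chopin. Sequential quasi Monte Carlo. *J. R. Stat. Soc. B* 77, 2015.

[HM93] S. Heinrich and P. Mathé. The Monte Carlo complexity of Fredholm integral equations. *Math. Comp.* 60:257–278, 1993.

[KV08] M. Kleptsyna and A. Veretennikov. On discrete time ergodic filters with wrong initial data. *Probab. Theory Related Fields* 141, 2008.

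[LWDL22] Y. Li, W. Wang, K. Deng and J. S. Liu. Stratification and optimal resampling for sequential Monte Carlo. *Biometrika* 109, 2022.

[MDDJ19] L. Middleton, G. Deligiannidis, A. Doucet and P. E. Jacob. Unbiased smoothing using particle independent Metropolis–Hastings. *AISTATS*, 2019.

[OCDM08] J. Olsson, O. Cappé, R. Douc and E. Moulines. Sequential Monte Carlo smoothing with application to parameter estimation in nonlinear state space models. *Bernoulli* 14, 2008.

[OW20] J. Olsson and J. Westerborn Alenlöv. Particle-based online estimation of tangent filters with application to parameter estimation in nonlinear state-space models. *Ann. Inst. Statist. Math.* 72, 2020.

[PDS11] G. Poyiadjis, A. Doucet and S. S. Singh. Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. *Biometrika* 98, 2011.

[RG15] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 2015.

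[TD20] V. Z. B. Tadić and A. Doucet. Stability of optimal filter higher-order derivatives. *Stochastic Process. Appl.* 130, 2020.

[WR26] J. Wang and C.-H. Rhee. Unbiased derivative estimation for stationary mean of parameterized Markov chains. arXiv:2606.11487, 2026.
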